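# Lagrange Multipliers Can Fail at Almost Every Pareto Solution of a Convex Problem with a Nonsolid Generating Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** If the ordering cone of a convex vector optimization problem is solid, every Pareto minimizer has a nonzero Lagrange multiplier. We show that without interior points even an almost-everywhere version of this theorem fails. Let $K$ be any closed convex pointed generating cone with empty interior in a separable Banach space. For every Borel probability measure on the plane and every $\varepsilon>0$, we construct a nonsmooth Lipschitz $K$-convex objective whose Pareto minimizers have measure greater than $1-\varepsilon$, while all points with a nonzero multiplier lie on countably many segments of measure zero. We also prove a multiplier rule for continuous convex problems in at most three variables: if Lebesgue almost every point of an open set is a Pareto minimizer, then almost every point of that set has a strictly positive multiplier. Thus $\varepsilon$ cannot be zero for the uniform measure on a square.

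**Keywords** Lagrange multipliers · Nonsolid cones · Convex vector optimization · Nikodym sets

## 1 Introduction

Linear scalarization is the basic tool of convex vector optimization; see the monographs [1, 2]. If the ordering cone $K$ has interior points, separation provides each Pareto minimizer $x$ of a $K$-convex map $f$ with a Lagrange multiplier, that is, a nonzero positive functional $y^*$ such that $0\in\partial(y^*\circ f)(x)$. The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have no interior points, and Durea, Dutta and Tammer [3] investigated what remains of the multiplier rule for such cones. For convex problems they obtain a multiplier when the image of the feasible set has interior points [3, Theorem 3.1]. Otherwise they pass to $\varepsilon$-Pareto solutions and obtain a rule with an error term at a nearby point. Other exact rules require normal compactness properties of the cone or the data [4, 5].

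The interiority condition of [3] never holds for a problem with finitely many variables and an infinite dimensional objective space, because the image is then $\sigma$-compact. Multipliers can indeed fail there. For $f:\mathbb R\to L^2[0,1]$, $f(x)(\omega)=(x-\omega)^2$, the Pareto set is $[0,1]$ and its two endpoints have no multiplier. Such failures look exceptional, and the Arrow–Barankin–Blackwell theorem [6, 7] supports this impression: in a compact convex set, the points with a strictly positive multiplier are dense among the Pareto points, provided that the cone has a base. Widespread failure is known for infinite dimensional sets of alternatives [7, 8], whereas finite dimensional conic programs are generically regular [9]. It is therefore natural to ask whether, with finitely many variables, *almost every* Pareto minimizer of a convex problem has a multiplier.

This paper gives two answers, both for closed convex pointed cones in separable Banach spaces. Theorem 3.1 shows that it can happen that *almost none* has one. This holds for every generating cone with empty interior, every decision space of dimension at least two, and every prescribed probability measure on that space. The Pareto set has measure as close to one as we wish. In the plane, the points with a multiplier lie on countably many segments. The objective is Lipschitz but not differentiable. Theorem 3.2 shows that, in at most three variables, the situation reverses when the Pareto set has full Lebesgue measure in an open set: almost every point of that set then has a strictly positive multiplier. We have not been able to decide whether Theorem 3.2 holds in four or more variables.

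Both results are connected with sets whose points are accessible by rays. Such sets go back to Nikodym [10] and Davies [11], and Csörnyei [12] treated arbitrary measures. Subdivision into thin triangles is a classical device of that subject, and we borrow it. The new task is to build convex functions which isolate most points and still have a common descent direction everywhere outside a null set. In the other direction, the planar case of Theorem 3.2 is close to the result of Klee and Martin [13] on endpoints of disjoint segments. In $\mathbb R^3$ such endpoints can have positive volume [14, 15], so a different argument is needed.

Section 2 contains the notation and three tools. Section 3 contains the two theorems. Section 4 gives applications to problems with countably many criteria, to vector control approximation and to vector equilibrium problems.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $Y$ is a separable real Banach space, and $K\ne\{0\}$ is a closed convex pointed cone in $Y$. It is *generating* if $K-K=Y$. The dual cone is $K^*$, and $K^\#$ is the set of functionals in $Y^*$ that are strictly positive on $K\setminus\{0\}$. If $(y_j^*)$ is weak\* dense in the unit ball of $K^*$, then $\sum 2^{-j}y_j^*\in K^\#$. Since $K^*+K^\#\subset K^\#$, the set $K^\#$ is dense in $K^*$.

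Let $f:X\to Y$ be continuous and $K$-convex, that is, $y^*\circ f$ is convex for all $y^*\in K^*$. Write $x\preceq z$ if $f(z)-f(x)\in K$, and $x\prec z$ if in addition $f(x)\neq f(z)$. The set of Pareto minimizers is
$$P(f)=\{z\mid \text{there is no } x\prec z\}.$$
The sets of points with a nonzero multiplier and with a strictly positive multiplier are
$$M(f)=\{x\mid 0\in\partial(y^*\circ f)(x)\text{ for some }y^*\in K^*\setminus\{0\}\},$$
$$M^+(f)=\{x\mid 0\in\partial(y^*\circ f)(x)\text{ for some }y^*\in K^\#\}.$$
If $\operatorname{int}K\neq\emptyset$, then $P(f)\subset M(f)$; see [2].

The lower sets $L(z)=\{x\mid x\preceq z\}$ are closed and convex. Convexity along lines gives
$$x\preceq z\quad\Longrightarrow\quad z\preceq z+t(z-x)\quad\text{for all }t\ge0. \tag{1}$$

**Proposition 2.1** *Let $X=\mathbb R^n$. If $x\notin M^+(f)$, there is $w\ne0$ such that $x\prec x+tw$ for all $t>0$.*

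*Proof* The set $G=\bigcup_{y^*\in K^\#}\partial(y^*\circ f)(x)$ is nonempty and convex, and $0\notin G$. By proper separation [16, Theorem 11.3], there is $w$ such that $\langle\xi,w\rangle\ge0$ on $G$, with strict inequality for some $\xi\in G$. For $t>0$, the subgradient inequality gives $y^*(f(x+tw)-f(x))\ge0$ for all $y^*\in K^\#$, with strict inequality for one of them. Hence $f(x+tw)-f(x)\in K\setminus\{0\}$. □

The next proposition transfers a family of scalar criteria to an arbitrary generating nonsolid cone.

**Proposition 2.2** *Let $K$ be generating with $\operatorname{int}K=\emptyset$. Let $\mathcal G$ be a countable family of $1$-Lipschitz convex functions on $\mathbb R^2$, and let $h\in\mathcal G$. There are $g_0=h,g_1,\ldots\in\mathcal G$ and $e_0,e_1,\ldots\in K$ with $\sum\|e_k\|<\infty$ such that the Lipschitz $K$-convex map*
$$f(x)=\sum_{k\ge0}\bigl(g_k(x)-g_k(0)\bigr)e_k \tag{2}$$
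*has the following properties:*

(i) *$y^*(e_0)>0$ for all $y^*\in K^*\setminus\{0\}$;*

(ii) *$x'\preceq x$ implies $g(x')\le g(x)$ for all $g\in\mathcal G$.*

*Proof* Take $e_0=\sum2^{-j}k_j$, where $(k_j)$ is dense in the unit ball of $K$. Since $K$ is generating, (i) holds. Let $(g_k)_{k\geq1}$ list every member of $\mathcal G$ infinitely often.

For each $a\in K$ there is $e\in K$ such that $ta-e\notin K$ for all $t>0$. Otherwise, the integer multiples of the closed set $(K-a)\cap(a-K)$ would cover $K-K=Y$, and $K$ would be solid by Baire's theorem. Every positive multiple of $e$ has the same property.

Apply this inductively with $a_k=e_0+\dots+e_{k-1}$ to choose $e_k$, and then separate $ka_k-e_k$ from $K$. We obtain $z_k^*\in K^*$ with
$$z_k^*(e_k)=1,\qquad z_k^*(a_k)<1/k,\qquad \|e_k\|\le 2^{-k}\Big(1+\sum_{1\le j<k}\|z_j^*\|\Big)^{-1}.$$
Consequently,
$$\bigl|z_k^*(f(x)-f(x'))-(g_k(x)-g_k(x'))\bigr|\le(k^{-1}+2^{-k})|x-x'|.$$
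Letting $k\to\infty$ along the indices with $g_k=g$ gives (ii). □

The last tool is planar. Fix a Borel probability measure $\mu$ on $\mathbb R^2$. A *field* is a map $v$ from $\mathbb R^2\setminus\Gamma$ to the unit circle, where $\Gamma$ is a finite union of segments with $\mu(\Gamma)=0$. No continuity is required. A *polygon* is always compact and convex, with nonempty interior.

A *barrier* for a polygon $T$ is a Lipschitz convex function $g:\mathbb R^2\to[0,\infty)$ with zero set $T$ whose directional derivatives satisfy
$$\sup_{x\notin T\cup\Gamma}g'(x;v(x))<0.$$
We call $T$ *attracting* if it has a barrier and $\partial T\subset\Gamma$. Since $g'(x;\cdot)$ has the same Lipschitz bound as $g$, finitely many given barriers remain barriers when $\Gamma$ is enlarged and $v$ is changed by a sufficiently small amount in the uniform norm.

Suppose that affine coordinates $(y,s)$ are given and that $v(x)$ has positive $s$-component. The line through $x$ with direction $v(x)$ meets $\{s=0\}$ at a point $(\pi(x),0)$. We call $\pi(x)$ the *foot* of $x$. On $\{s>0\}$, such a field can be defined by prescribing its feet.

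**Proposition 2.3** *Let $T$ be attracting, let $\ell$ be affine, and suppose that $T'=T\cap\{\ell\le0\}$ is a polygon with $\partial T'\subset\Gamma$. Then $T'$ is attracting in each of the following cases, where $c,\kappa>0$.*

(i) *$\ell'(x;v(x))\le-c$ on $T\setminus\Gamma$.*

(ii) *$T\subset\{s>0\}$, the $s$-component of $v$ is at least $c$ on $T\setminus\Gamma$, $\ell=\pm(y-p-ms)$, and, with the same sign, $\pm(\pi(x)-p)\ge\kappa$ for all $x\in T\setminus\Gamma$ with $\ell(x)>0$.*

*Proof* We first find a Lipschitz convex function $\varphi\ge0$ on $T$, with zero set $T'$, such that $\varphi'(x;v(x))\le-c$ on $T\setminus(T'\cup\Gamma)$. In case (i), take $\varphi=\ell^+$. In case (ii), take
$$\varphi=\bigl(s\exp(N\ell/s)-s\bigr)^+,\qquad N=\kappa^{-1}\max_T s.$$
This is convex because the perspective of the exponential is convex. Write $v=a(b,1)$ with $a\ge c$, so that $\pi=y-bs$. Where $\ell>0$, differentiation gives
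$$\varphi'(x;v(x))=a\left[\exp(N\ell/s)\Big(1-\frac{N|\pi(x)-p|}{s}\Big)-1\right]\le-c .$$

Let $C$ be a Lipschitz constant of $\varphi$. Extend $\varphi$ by $\tilde\varphi(x)=\min_{z\in T}(\varphi(z)+C|x-z|)$, and let $g$ be a barrier for $T$. Points of $T\setminus\Gamma$ are interior to $T$, so $g$ vanishes near them. Outside $T$, the derivative of $\tilde\varphi$ along $v$ is at most $C$. Thus $\tilde\varphi+Ag$ is a barrier for $T'$ when $A$ is large. □

## 3 Main Results

We first construct a field with many small attracting polygons. Fix a unit vector $u$. A *cell* is an attracting polygon $T$ with $\sup_{T\setminus\Gamma}|v-u|<1/2$ that is of one of two kinds.

- A *beam*: the field is constant on $T\setminus\Gamma$ and, in Cartesian coordinates with $v=(0,1)$,
$$T=\{y_0\le y\le y_1,\ a_0(y)\le s\le a_1(y)\}$$
with affine $a_0,a_1$. We write $d_T(y,s)=a_1(y)-s$ for the distance to the boundary along the field.

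- A *fan* of ratio $\alpha\in(0,1)$: here $T=\{o+t(z-o)\mid z\in J,\ \alpha\le t\le1\}$, where $J$ is a segment whose line misses $o$, and $v$ points radially away from $o$. We write $t_T(x)$ for the parameter $t$ of $x\in T$.

The *depth* of a point $x$ in a cell $T$ is
$$D_T(x)=\max\{|x'-x|\mid x'\in T,\ \langle u,x'-x\rangle\ge0\}.$$
It is upper semicontinuous in $x$ and increases with $T$.

We say that a cell $T$ *can be refined* into cells with certain properties if the following holds for every $\delta>0$. After enlarging $\Gamma$ and changing $v$ by at most $\delta$, only inside $T$, there are finitely many cells in $T$ with disjoint interiors and with these properties. We always take $\delta$ so small that the finitely many barriers already in use remain barriers and the strict bounds on $|v-u|$ persist. Boundaries of cells are $\mu$-null by definition.

**Lemma 3.1** *For every $\gamma>0$, a beam $T$ can be refined into fans $F$ of ratio at least $1/2$ such that $\mu(T\setminus\bigcup F)\le\gamma$ and $D_F\le d_T+\gamma$ on each $F$.*

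*Proof* Translate the coordinates so that $T\subset\{R\le s\le R+H\}$, where $R\ge H$ and $H/(R+H)<\gamma/2$. For $\lambda>0$ and $\omega\in[0,1)$, put $p_i=(i+\omega)\lambda$, $i\in\mathbb Z$. Let $F_i$ be the triangle with vertices $(p_i,0)$ and $(p_i\pm\lambda/2,R+H)$. Redefine the field in $T$ by prescribing the foot $p_i$ on $F_i$, and the foot $p_i+\lambda/2$ in the gap between $F_i$ and $F_{i+1}$. This changes $v$ by $O(\lambda)$, uniformly in $\omega$.

For uniformly distributed $\omega$, a fixed point of $T$ lies in a gap with probability at most $H/(R+H)$. It lies on a lateral side of some $F_i$ with probability zero. By Fubini's theorem, we can choose $\omega$ so that, within $T$, the gaps have measure at most $\gamma/2$ and these sides are null. Add their parts in $T$ to $\Gamma$.

Keep the indices for which $I_i=[p_i-\lambda/2,p_i+\lambda/2]\subset(y_0,y_1)$. Two applications of Proposition 2.3(ii) show that $T\cap F_i$ is attracting. Choose $c_i>0$ with
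$$\min_{I_i}(a_1-a_0)-\lambda<c_i<\min_{I_i}(a_1-a_0)$$
so that the line $\{a_1(y)-s=c_i\}$ is null, and add its part in $T$ to $\Gamma$. For small $\lambda$, Proposition 2.3(i) shows that
$$F=T\cap F_i\cap\{a_1(y)-s\le c_i\}$$
is attracting. It is a fan with center $(p_i,0)$ and ratio at least $R/(R+H)\ge1/2$.

Apart from the gaps, the uncovered points lie within $O(\lambda)$ of $\partial T$. Their measure therefore tends to zero with $\lambda$.

Finally, let $x=(y,s)$ and $x'=(y',s')$ belong to $F$, with $\langle u,x'-x\rangle\ge0$. Then $|y'-y|\le\lambda$ and, because $|u-(0,1)|<1/2$,
$$-O(\lambda)\le s'-s\le d_T(x)+O(\lambda).$$
Hence $D_F\le d_T+O(\lambda)$. □

**Lemma 3.2** *Let $\eta\in(0,1)$ and $\gamma>0$. A fan $T$ of ratio $\alpha$ can be refined into beams $W$ and fans $F$ with ratios in $[\eta/2,\eta]$ such that, if $Z$ is the uncovered part of $T$,*
$$\mu(Z)+\sum_F\int_F\frac{\eta}{t_F}\,d\mu\le\int_T\frac{\eta}{t_T}\,d\mu+\gamma, \tag{3}$$
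$$1-t_T=(1-\alpha)(1-t_F)\quad\text{on each }F, \tag{4}$$
$$\int_W d_W\,d\mu\le\frac23\int_W D_T\,d\mu\quad\text{for each }W. \tag{5}$$

*Proof* Choose affine coordinates in which
$$T=\{0\le s\le1,\ 0\le y\le t\},\qquad t=t_T=\alpha+(1-\alpha)s.$$
The present foot of $(y,s)$ is $\alpha y/t$. Choose $\alpha'\in[\eta/2,\eta]$ and a small $\zeta\in(0,\alpha')$ such that the lines $s=\alpha'$ and $s=\zeta$ are null. For small $\theta\in(0,1/4)$, small $\lambda>0$ and $\omega\in[0,1)$, put
$$q_i=(i+\omega)\lambda,\qquad p_i=\alpha q_i,\qquad \kappa=\theta\alpha\lambda .$$
The strip $0\le s\le1$ is tiled by the triangles
$$F_i=\operatorname{conv}\{(p_i,0),(q_i,1),(q_{i+1},1)\},$$
$$V_i=\operatorname{conv}\{(p_i,0),(p_{i+1},0),(q_{i+1},1)\}.$$
Let $W_i\subset V_i$ be the triangle with the same top vertex and with base $[p_i+2\kappa,p_{i+1}-2\kappa]\times\{0\}$. The rest of $V_i$ consists of a left and a right sliver. In $T\cap\{s>\zeta\}$, redefine the field as follows:

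- on $F_i$, the foot is $p_i$;
- on the left sliver, the foot is $p_i+\kappa$;
- on $W_i$, the field is constant and points upward along one of the two lateral sides, to be chosen below;
- on the right sliver, the foot is $p_{i+1}-\kappa$.

For either choice, the feet of points of $W_i$ lie in its base. On $F_i\cup V_i$, the old and new feet both lie in $[p_i,p_{i+1}]$. For fixed $\zeta$, the field therefore changes by $O(\lambda)$.

For almost every $\omega$, the lateral sides of all these triangles meet $T$ in null sets. Add to $\Gamma$ their parts in $T$ and the parts of the two chosen horizontal lines in $T$. By Proposition 2.3(i), $T\cap\{s\ge\zeta\}$ is attracting. Within this polygon, every point to the right of $F_i$, or of $W_i$, has its foot at least $\kappa$ to the right of that triangle's intersection with $\{s=0\}$. The same holds on the left. Proposition 2.3 now shows that, for the indices with $0\le q_i<q_{i+1}\le1$, the polygons
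$$F=F_i\cap\{s\ge\alpha'\},\qquad W=W_i\cap\{s\ge\zeta\}$$
are attracting. Each $W$ is a beam. Each $F$ is a fan of ratio $\alpha'$ with $t_F=s$, which gives (4).

To prove (3), note that $1\le\eta/s$ for $0<s<\alpha'$. The fans and the discarded tips of the $F_i$ therefore contribute at most
$$\sum_i\int_{T\cap F_i}\frac\eta s\,d\mu$$
to its left side. For uniformly distributed $\omega$, a fixed interior point of $T$ belongs to $\bigcup F_i$ with probability $s/t$, and to a sliver with probability at most $4\theta$. Thus the last sum plus the measure of the slivers in $T$ has mean at most $\int_T(\eta/t)\,d\mu+4\theta$. We choose $\omega$, outside the exceptional null set above, for which this bound holds.

All other points of $Z$ satisfy $s<\zeta$, $y/t\le\lambda$ or $y/t\ge1-\lambda$. Their measure tends to zero with $\zeta$ and $\lambda$, since $\mu(\partial T)=0$. Taking first $\theta$ and $\zeta$, and then $\lambda$, small enough gives (3).

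It remains to choose the field on $W$. Let $q$ be its top vertex, and let $v^1,v^2$ be the two possible unit vectors. For $x\in W$, write
$$q-x=d^1(x)v^1+d^2(x)v^2,\qquad d^1,d^2\ge0.$$
If $v^j$ is chosen, then $d_W=d^j$. For small $\lambda$ we have $|v^j-u|<1/2$, so $\langle u,v^j\rangle>7/8$ and
$$\tfrac78\bigl(d^1(x)+d^2(x)\bigr)\le\langle u,q-x\rangle\le|q-x|\le D_T(x).$$
One of the two choices therefore satisfies (5). □

**Lemma 3.3** *For every $\gamma>0$, a fan $T$ of ratio at least $1/2$ can be refined into fans $F$ of ratio at least $1/2$ such that*
$$\mu\Big(T\setminus\bigcup F\Big)\le\gamma,\qquad \sum_F\int_F D_F\,d\mu\le\frac23\int_T D_T\,d\mu+\gamma .$$

*Proof* Fix $\eta\in(0,1)$ with $2\eta\le\gamma/4$. Apply Lemma 3.2 to $T$, then to every fan obtained, and so on for $j$ rounds, with errors whose sum is at most $\gamma/4$. Adding the inequalities (3) shows that, for every $j$, the total uncovered measure is at most
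$$\int_T\frac{\eta}{t_T}\,d\mu+\frac\gamma4\le\frac\gamma2.$$

By (4), the fans of the last round lie in $\{1-t_T\le(1-\eta/2)^{j-1}\}$. These sets decrease to a side of $T$. For large $j$, the last fans thus have total measure at most $\gamma/4$, and we discard them.

Apply Lemma 3.1 to all the beams produced, with errors whose sum is at most $\gamma/4$. This gives the first estimate, and (5) gives the second. □

We can now prove the first main result.

**Theorem 3.1** *Let $K$ be a closed convex pointed generating cone with empty interior in a separable Banach space $Y$. Let $X$ be a Banach space with $\dim X\ge2$, let $\mu$ be a Borel probability measure on $X$, and let $\varepsilon\in(0,1)$. There are a Lipschitz $K$-convex map $f:X\to Y$ and Borel sets $B,\Gamma\subset X$ such that*
$$B\subset P(f),\quad\mu(B)>1-\varepsilon,\qquad M(f)\subset\Gamma,\quad\mu(\Gamma)=0 .$$
*The map $f$ factors through $\mathbb R^2$, and $\Gamma$ is covered by countably many closed affine hyperplanes. If $X=\mathbb R^2$, then $\Gamma$ is a countable union of segments.*

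*Proof* For a continuous linear surjection $A:X\to\mathbb R^2$, we have $P(f\circ A)=A^{-1}P(f)$ and $M(f\circ A)=A^{-1}M(f)$. Passing to the image measure, we may assume that $X=\mathbb R^2$.

Take a square $Q$ with a side parallel to $u$, with $\mu(\partial Q)=0$ and $\mu(Q)>1-\varepsilon/2$. Let the initial field be $u$ in the interior of $Q$. Outside $Q$, let it point toward the nearest point of $Q$. Then $\operatorname{dist}(\cdot,Q)$ is a barrier, and $Q$ is a beam. The $1$-Lipschitz convex function
$$h(x)=\tfrac13\bigl(2\operatorname{dist}(x,Q)-\langle u,x\rangle\bigr)$$
has derivative at most $-1/3$ along this field.

Apply Lemma 3.1 to $Q$, and then apply Lemma 3.3 repeatedly to all fans obtained. This yields fields $v_k$, increasing exceptional sets $\Gamma_k\supset\partial Q$, and nested finite families of fans $\mathcal F_k$, $k\ge1$. At stage $k$, let the errors sum to at most $2^{-k-1}\varepsilon$. Then the numbers
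$$I_k=\sum_{F\in\mathcal F_k}\int_F D_F\,d\mu$$
satisfy $I_{k+1}\le\frac23I_k+2^{-k-2}\varepsilon$, so $I_k\to0$.

For each $F\in\mathcal F_k$, fix a $1$-Lipschitz barrier $g_F$, with derivative at most $-c_F<0$ along $v_k$ outside $F\cup\Gamma_k$. Choose the successive changes of the field so small that their total is less than $1/4$, and the total after stage $k$ is less than $\min_{F\in\mathcal F_k}c_F$.

Put $\Gamma=\bigcup\Gamma_k$. Outside $\Gamma$, the fields $v_k$ converge uniformly to a map $v$, and
$$h'(x;v(x))\le-\tfrac1{12},\qquad g_F'(x;v(x))\le0 \tag{6}$$
for all $x\notin\Gamma$ and all $F$. For $x\in F\setminus\Gamma$, the second inequality holds because $g_F$ vanishes near $x$.

Let $f$ be given by Proposition 2.2 for the family consisting of $h$ and all the $g_F$. If $x\notin\Gamma$ and $y^*\in K^*\setminus\{0\}$, dominated convergence and (6) give
$$(y^*\circ f)'(x;v(x))=\sum_k y^*(e_k)\,g_k'(x;v(x))\le-\tfrac1{12}\,y^*(e_0)<0.$$
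Hence $M(f)\subset\Gamma$.

The points outside $\Gamma$ that belong to a fan $F_k(x)\in\mathcal F_k$ for every $k$ form a Borel set of measure greater than $1-\varepsilon$. On this set, $D_{F_k(x)}(x)$ is nonincreasing in $k$ and has integral at most $I_k$. It therefore tends to zero on a Borel subset $B$ of the same measure.

Let $x\in B$ and $x'\preceq x$. Proposition 2.2(ii) gives $g_{F_k(x)}(x')\le0$, so $x'\in F_k(x)\subset Q$ for all $k$. It also gives $h(x')\le h(x)$, which on $Q$ means $\langle u,x'-x\rangle\ge0$. Thus $|x'-x|\le D_{F_k(x)}(x)\to0$. We conclude that $x'=x$, and so $x\in P(f)$. □

**Remark 3.1** For generating cones in separable spaces, Theorem 3.1 and the classical separation theorem give a dichotomy. Either $K$ is solid, and every Pareto minimizer of every continuous convex problem has a multiplier, or multipliers can fail almost everywhere with respect to any measure chosen in advance. The condition $\dim X\ge2$ is needed. On the real line, Proposition 2.1 shows that only the largest and the smallest Pareto minimizer can lack a multiplier.

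We turn to the question whether $\varepsilon$ can be zero. Below, $|E|$ denotes the area of a planar set $E$. For $\mathcal F\subset\mathbb R^2\times\mathbb R^2$, its two projections are denoted by $\mathcal F_1$ and $\mathcal F_2$. We write $\operatorname{osc}_E\phi$ for the oscillation of $\langle\phi,\cdot\rangle$ on $E$.

**Lemma 3.4** *Let $\mathcal R\subset\mathbb R^2\times\mathbb R^2$ be compact. Suppose that there is no compact $\mathcal F\subset\mathcal R$ such that $\mathcal F_1$ has at least two points and $\mathcal F_2$ lies in a translate of $\operatorname{conv}\mathcal F_1$. Then $|\mathcal R_1|\le C|\mathcal R_2|$ for an absolute constant $C$.*

*Proof* The hypothesis is preserved by dilation and by passing to compact subsets. Since $\mathcal R_2$ can be covered by squares of total area arbitrarily close to $|\mathcal R_2|$, it suffices to bound $|\mathcal R_1|$ by an absolute constant when $\operatorname{diam}\mathcal R_2\le1$.

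If $\mathcal F\subset\mathcal R$ is compact and $\mathcal F_1$ has at least two points, there is a unit vector $\phi$ with
$$\operatorname{osc}_{\mathcal F_1}\phi<3\operatorname{osc}_{\mathcal F_2}\phi. \tag{7}$$
Indeed, let $H=\operatorname{conv}\mathcal F_1$ have centroid $c$. Minkowski's inclusion $c-H\subset2(H-c)$, see [17], gives $H-H\subset3(H-c)$. If (7) failed for all $\phi$, we would have $\mathcal F_2-\mathcal F_2\subset(H-H)/3\subset H-c$, contrary to the hypothesis.

Put $\Lambda=603$. Call $(x,p),(x',p')\in\mathcal R$ a *long pair* if $|x-x'|\ge\Lambda$. Its direction is $\sigma=(x-x')/|x-x'|$, and its normal is a unit vector $\nu\perp\sigma$.

*Claim. Suppose that a compact $\mathcal F\subset\mathcal R$ contains a long pair with direction $\sigma$ and normal $\nu$, and that $\operatorname{osc}_{\mathcal F_2}\nu\le\beta$. Then $\beta>0$, and $\mathcal F_1$ lies in a strip of width $4\beta$. Moreover, the angle $\theta$ between $\sigma$ and the direction of any long pair in $\mathcal F$ satisfies $\sin\theta\le\beta/100$.*

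To see this, take $\phi$ from (7) and put $a=|\langle\phi,\sigma\rangle|$. Then
$$\Lambda a\le\operatorname{osc}_{\mathcal F_1}\phi<3(a+\beta).$$
Hence $a<\beta/200$ and $\operatorname{osc}_{\mathcal F_1}\phi<\Lambda\beta/200<4\beta$. The direction $\sigma'$ of any long pair in $\mathcal F$ therefore satisfies $|\langle\phi,\sigma'\rangle|<\beta/200$. Since $\sin\theta\le a+|\langle\phi,\sigma'\rangle|$, the claim follows.

If there is no long pair, then $\operatorname{diam}\mathcal R_1\le\Lambda$ and we are done. Otherwise, for $q\in\mathcal R_2$, put
$$r(q)=\min\ \max\{|\langle\nu,p-q\rangle|,\ |\langle\nu,p'-q\rangle|\},$$
where the minimum is over the compact set of long pairs. The function $r$ is continuous and at most $1$, and it is positive by the claim. For each $q$, fix a minimizing pair, with normal $\nu_q$, and consider the strip
$$S_q=\{p\mid |\langle\nu_q,p-q\rangle|<r(q)/4\}.$$

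Let $\mathcal F^q=\{(x,p)\in\mathcal R\mid p\in\operatorname{cl}S_q\}$. Apply the claim to the union of $\mathcal F^q$ and the minimizing pair, with $\beta=2r(q)$. It shows that $\mathcal F^q_1$ lies in a strip of width $8r(q)$. If $\mathcal F^q$ contained a long pair with normal $\nu'$, both second components $p$ of that pair would satisfy
$$|\langle\nu',p-q\rangle|\le r(q)/4+r(q)/50<r(q),$$
contradicting minimality. Thus $\operatorname{diam}\mathcal F^q_1\le\Lambda$, and
$$|\mathcal F^q_1|\le8\Lambda\, r(q). \tag{8}$$

Choose $q_1,q_2,\ldots$ successively, with $q_i$ maximizing $r$ on the compact set $\mathcal R_2\setminus\bigcup_{j<i}S_{q_j}$. Since $\min r>0$, the process stops, and the chosen strips cover $\mathcal R_2$. Let $E_i$ be the rectangle centered at $q_i$ with width $r(q_i)/10$ along $\nu_{q_i}$ and length $1$ in the perpendicular direction. We show that these rectangles are disjoint.

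For $j<i$, put $\delta=|\langle\nu_{q_j},q_i-q_j\rangle|$, so that $r(q_i)\le r(q_j)\le4\delta$. Let $\theta$ be the angle between the directions of the two minimizing pairs. Their four second components $p$ satisfy
$$|\langle\nu_{q_j},p-q_j\rangle|\le5\delta+\sin\theta.$$
The claim gives $\sin\theta\le(10\delta+2\sin\theta)/100$, whence $\sin\theta<\delta/9$. For $p\in E_i$, it follows that
$$|\langle\nu_{q_j},p-q_j\rangle|\ge\delta-\frac{\delta}{18}-\frac\delta5>\frac\delta5\ge\frac{r(q_j)}{20}.$$
So $p\notin E_j$.

All the rectangles lie in a disc of radius $2$. Therefore $\sum r(q_i)\le40\pi$, and (8) gives $|\mathcal R_1|\le320\pi\Lambda$. □

In the second main result, the cone need not be solid or generating.

**Theorem 3.2** *Let $K\neq\{0\}$ be a closed convex pointed cone in a separable Banach space $Y$. Let $n\le3$, and let $f:\mathbb R^n\to Y$ be continuous and $K$-convex. If Lebesgue almost every point of an open set $U\subset\mathbb R^n$ belongs to $P(f)$, then almost every point of $U$ belongs to $M^+(f)$.*

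*Proof* By adding variables on which $f$ does not depend, we may assume that $n=3$. Put $N=\mathbb R^3\setminus P(f)$, so that $N\cap U$ is null. If $z\in N$ and $z\preceq z'$, then $z'\in N$ and $L(z)\subset L(z')$.

For $z\in N\cap U$, let $A(z)$ be the affine hull of $L(z)$. By (1), the set $A(z)\cap U$ contains a nonempty relatively open set $\Delta(z)$ of points $z'\succeq z$. These points belong to $N$, so $\dim A(z)\le2$. Let $Z$ be the union of those $A(z)$, $z\in N\cap U$, that are planes. We first show that $Z$ is null.

If $A(z)$ is a plane, then $A(z')=A(z)$ for all $z'\in\Delta(z)$. The sets $\Delta(z)$ belonging to different planes are therefore disjoint. Divide the planes into countably many classes such that, in each class and after a permutation of coordinates, the planes are graphs of affine functions $a:\mathbb R^2\to\mathbb R$ whose graphs over one fixed open disc $O$ lie in the respective sets $\Delta(z)$.

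Fix a class. By Fubini's theorem, there is $x_0\in O$ such that the set $E$ of all values $a(x_0)$ is null in $\mathbb R$. For distinct $a,a'$ in the class, $a-a'$ has no zero in $O$. Hence
$$|\nabla a-\nabla a'|\le\frac{|a(x_0)-a'(x_0)|}{\operatorname{dist}(x_0,\partial O)}.$$
The union of the class is thus the image of the null set $\mathbb R^2\times E$ under the locally Lipschitz map $(x,a(x_0))\mapsto(x,a(x))$. This proves that $Z$ is null.

Suppose now that $U\setminus M^+(f)$ is not null. Fix $a^*\in K^\#$, and normalize the vectors of Proposition 2.1 in the maximum norm. By countable subadditivity, after permuting and reflecting coordinates, there are $\rho,c_0>0$ such that the following conditions, for some $w\in[-1,1]^2\times\{1\}$, hold on a set of points $z$ of positive volume:
$$B(z,20\rho)\subset U,\qquad z\preceq z+\rho w,\qquad a^*(f(z+\rho w)-f(z))\ge c_0.$$
Here $B(z,20\rho)$ is the open ball, and the conditions are closed in $(z,w)$. This set of points has a compact subset of positive volume that misses $Z$. By Fubini's theorem, that subset meets some horizontal closed disc of radius $\rho$ in positive area.

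After a translation and a dilation, and using (1), we obtain a compact set $\mathcal A$ of pairs $(x,b)\in\mathbb R^2\times[-1,1]^2$, with $|x|\le1$ and $|\mathcal A_1|>0$, such that
$$(x,0)\notin Z,\qquad B((x,0),20)\subset U,\qquad (x,0)\prec(x+tb,t)\quad\text{for } t\ge1. \tag{9}$$

Fix $t\in[1,2]$. We check that
$$\mathcal R=\{(x,2(x+tb))\mid(x,b)\in\mathcal A\}$$
satisfies the hypothesis of Lemma 3.4. Suppose instead that $\mathcal F\subset\mathcal R$ is compact, that $H=\operatorname{conv}\mathcal F_1$ has more than one point, and that $\mathcal F_2\subset c+H$. Put $z=(c,2t)$. Since $|c|<9$, we have $z\in U$. Each point $(x+tb,t)$ corresponding to an element of $\mathcal F$ is the midpoint of $z$ and a point of $H\times\{0\}$.

Let $g=y^*\circ f$, where $y^*\in K^*$. The maximum $m$ of $g$ on $H\times\{0\}$ is attained at some $(x,0)$ with $x\in\mathcal F_1$. By (9) and convexity, for the corresponding $b$,
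$$m=g(x,0)\le g(x+tb,t)\le\tfrac12\bigl(g(z)+m\bigr).$$
Thus $m\le g(z)$. Since $y^*$ was arbitrary, $H\times\{0\}\subset L(z)$.

The convex set $L(z)$ then contains the midpoints above. They belong to $N$ by (9), so $z\in N\cap U$. Moreover, $L(z)$ contains two points of height zero and the point $z$ of height $2t$. Hence $A(z)$ is a plane and $H\times\{0\}\subset Z$, contrary to (9).

Lemma 3.4 now shows that $\{x+tb\mid(x,b)\in\mathcal A\}$ has positive area for every $t\in[1,2]$. Consequently, the compact set
$$\{(x+tb,t)\mid(x,b)\in\mathcal A,\ 1\le t\le2\}$$
has positive volume. By (9), it is contained in the null set $N\cap U$, a contradiction. □

**Remark 3.2** For the uniform measure on a square or on a three dimensional cube, Theorem 3.2 shows that Theorem 3.1 is sharp. The Pareto set can have measure arbitrarily close to one while $M(f)$ is null. If it has measure exactly one, then so does $M^+(f)$. The restriction $n\le3$ comes from the planar covering argument in Lemma 3.4 and from the fact that the planes $A(z)$ have codimension one. We do not know whether it can be removed.

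## 4 Applications

The first application concerns *problems with countably many scalar criteria*. These are usually treated by weighted sums or by retaining finitely many criteria. Both methods can miss almost the entire Pareto set.

**Theorem 4.1** *Let $\mu$ be a Borel probability measure on $\mathbb R^2$ and let $\varepsilon\in(0,1)$. There are convex functions $f_1,f_2,\ldots$ on $\mathbb R^2$, vanishing at the origin and with summable Lipschitz constants, whose Pareto set contains a Borel set of measure greater than $1-\varepsilon$. Moreover, one $\mu$-null countable union of segments contains*

(i) *every minimizer of every sum $\sum\lambda_jf_j$ with bounded nonnegative weights, not all zero;*

(ii) *every weak Pareto minimizer of every nonempty finite subfamily.*

*Proof* Apply Theorem 3.1 to $Y=\ell^1$ with its positive cone, and let $f_j$ be the coordinates of $f$. Formula (2) gives the normalization and the summability. Assertion (i) is the inclusion $M(f)\subset\Gamma$. Assertion (ii) follows from (i) by finite dimensional separation. □

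In the language of decision theory, this is a convex decision problem with countably many states in which most actions are admissible and almost none is Bayes for any prior.

The second application is to the *vector control-approximation problem* of [1, 3]. A vector-valued norm is a map $|||\cdot|||$ with values in $K$ that vanishes only at zero, is absolutely homogeneous, and is subadditive for the order given by $K$. Multipliers can fail almost everywhere already for a single approximation term.

**Theorem 4.2** *Let $K$, $\mu$ and $\varepsilon$ be as in Theorem 3.1, with $X=\mathbb R^2$. There are a vector-valued norm $|||\cdot|||:\mathbb R^3\to K$ and a square $Q$ such that the Pareto minimizers of $\Phi(x)=|||(x,1)|||$ over $Q$ contain a Borel set of measure greater than $1-\varepsilon$, while the points $x\in Q$ satisfying*
$$0\in\partial(y^*\circ\Phi)(x)+N(Q,x)\quad\text{for some }y^*\in K^*\setminus\{0\} \tag{10}$$
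*lie in a $\mu$-null countable union of segments. Here $N(Q,x)$ is the normal cone.*

*Proof* Take $Q$, $B\subset Q$, $\Gamma\supset\partial Q$ and the map (2) from the proof of Theorem 3.1. Let $|x|\le R$ on $Q$, and put $C=3R+1$. Define uniformly bounded norms on $\mathbb R^2\times\mathbb R$ by
$$\|(x,\tau)\|_k=\max\Big\{|(x,\tau)|,\ \sup_{z\in Q,\ \xi\in\partial g_k(z)}\bigl|\langle\xi,x-\tau z\rangle+\tau(g_k(z)-g_k(0)+C)\bigr|\Big\}.$$
For $x\in Q$ and $\tau=1$, the expressions under the supremum are positive. Their supremum is $g_k(x)-g_k(0)+C$, which is at least $|(x,1)|$. Hence $|||\cdot|||=\sum_k\|\cdot\|_k\,e_k$ is a vector-valued norm with $\Phi=f+C\sum e_k$ on $Q$. The points of $B$ are therefore Pareto minimizers of $\Phi$ over $Q$. At interior points of $Q$, condition (10) means that $x\in M(f)\subset\Gamma$. □

Finally, consider the *vector equilibrium problem* discussed in [3]: find $x$ such that $\Psi(x,z)\notin-K\setminus\{0\}$ for all $z$. For $\Psi(x,z)=f(z)-f(x)$, its solution set is $P(f)$. The solutions of the scalar equilibrium problems for $y^*\circ\Psi$, with $y^*\in K^*\setminus\{0\}$, together form $M(f)$. Under the assumptions of Theorem 3.1, linear scalarization can therefore miss almost every solution of an equilibrium problem whose bifunction is Lipschitz, monotone and $K$-convex in its second variable.
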